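# M-IHS Revisited: A Convergence Proof Avoiding Spectral Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given for the convergence theorem of Ozaslan, Pilanci and Arikan on the Momentum Iterative Hessian Sketch (M-IHS) and its dual. The assumption on the sketch splits the Hessian into two positive definite parts. When the update is written in terms of these parts, one inner product turns it into a difference of squares, from which the rate is read off. No eigenvalues, matrix decompositions or matrix square roots are used. The one-step inequality displayed in the original theorem is false as printed, and counterexamples are provided. The convergence rate that the theorem asserts is proved with the same hypothesis, parameters, norm and probability, together with an error bound that is best possible at every iteration.

## 1 Introduction

This article concerns two randomized solvers for the regularized Least Squares (LS) problem

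$$
x^*=\operatorname*{argmin}_{x\in\mathbb R^d} f(x),\qquad f(x)=\tfrac12\|Ax-b\|_2^2+\tfrac\lambda2\|x\|_2^2, \tag{1}
$$

where $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\lambda>0$. The Iterative Hessian Sketch [2] takes Newton steps in which the Hessian is formed from $SA$, for a random matrix $S$ with few rows. The M-IHS and the Dual M-IHS of Ozaslan, Pilanci and Arikan [1] keep one sketch throughout and add Polyak's Heavy Ball momentum [3]. Theorem 1 of [1] asserts that a sketch of distortion less than $\epsilon$ makes both solvers converge at the rate

$$
\rho=\frac{\epsilon}{1+\sqrt{1-\epsilon^2}} . \tag{2}
$$

Write $\|v\|_M^2=v^TMv$ and $H=A^TA+\lambda I_d$. The rate is displayed in [1] as

$$
\|x^{i+1}-x^*\|_H\le\rho\,\|x^i-x^*\|_H , \tag{3}
$$

where the norm is expressed in singular vector coordinates and denoted by $\|\cdot\|_{D^{-1}}$. Read literally, (3) is false. For $S=I_n$, $\epsilon=4/5$ and zero initial momentum, the first step multiplies the error by $11/20$, whereas $\rho=1/2$. Appendix A shows that no other initialization repairs it. What the argument in [1] establishes is that all eigenvalues of the iteration matrix have modulus $\rho$. Accordingly, Lacotte and Pilanci [4, Theorem 2] state the result as an asymptotic rate, by way of Gelfand's formula.

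There are two main approaches to rates of this kind. The *spectral* approach [1, 3, 4] diagonalizes the problem and examines the roots of a quadratic for each eigenvalue. A bound after finitely many steps then takes further work, for example with Schur forms [5] or Chebyshev polynomials [6]. Such a bound for sketched, un-regularized LS is given in [7, Appendix B].

The *Lyapunov* approach looks for a quantity that decays at every step. Merkulov and Oseledets [8] obtain one for the Heavy Ball method by diagonalization and a complex Schur decomposition. Orvieto [9, 10] obtains one from the modified energy of the Verlet integrator. These functions contain cross terms, so a separate argument is needed to show that they control the error.

## 2 Contributions

We prove the theorem of [1], with (3) corrected, by a direct calculation that relies on no outside result. Theorem 1 below shows that (3) becomes an equality when it is applied to pairs of consecutive errors, in a norm that extends $\|\cdot\|_H$. It also shows that (3) itself holds up to an explicit remainder, and that the error is $O(\rho^i)$. These statements imply the eigenvalue conclusion of [1], and Section 4 shows that the resulting finite-step bound is sharp.

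Two ingredients are due to others. Testing a three-term recurrence against the difference of its outer terms, which yields squared sums and differences of consecutive terms, is Samarskii's energy method for three-level difference schemes. Our identity (7) is an instance of its exponentially weighted form, known as $\rho$-stability [11, 12]. The quantity that decays turns out to be the function of [8] in the inner product of the sketched Hessian.

Our contribution is to organize the proof around the splitting (11), whose two parts are the slacks in the sketching assumption and add up to $H$. Positivity of the energy is then just the hypothesis, and the sharp error bound is one triangle inequality.

## 3 The proposed analysis of the M-IHS solvers

For $n\ge d$, let $S\in\mathbb R^{m\times n}$ and $H_S=A^TS^TSA+\lambda I_d$. Starting from any $x^0,x^1$, the M-IHS computes, for $i\geq1$,

$$
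H_S\,\Delta x^i=-\nabla f(x^i),\qquad x^{i+1}=x^i+\alpha\,\Delta x^i+\beta\,(x^i-x^{i-1}). \tag{4}
$$

We put $e^i=x^i-x^*$. We denote by $U_1$ the first $n$ rows of a matrix $U$ whose columns form an orthonormal basis for the range of $[A^T\ \ \sqrt\lambda I_d]^T$.

For $n\le d$, the Dual M-IHS applies the same updates to

$$
g(\nu)=\tfrac12\|A^T\nu\|_2^2+\tfrac\lambda2\|\nu\|_2^2-\langle b,\nu\rangle ,
$$

whose minimizer $\nu^*$ gives $x^*=A^T\nu^*$. In this case $e^i=\nu^i-\nu^*$, and $S$, $H$, $H_S$, $U_1$ are defined with $A^T$ in place of $A$ and with $n$ and $d$ exchanged.

**Theorem 1.** *Let $\epsilon\in(0,1)$, let $\rho$ be as in (2), and suppose that the random sketch satisfies*

$$
\mathbb P(\gamma\ge\epsilon)<\delta,\qquad\text{where }\ \gamma=\|U_1^TS^TSU_1-U_1^TU_1\|_2 . \tag{5}
$$

*Run the M-IHS or the Dual M-IHS with*

$$
\beta=\rho^2,\qquad \alpha=(1-\beta)\sqrt{1-\epsilon^2}. \tag{6}
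$$

*On the event $\gamma<\epsilon$, which has probability at least $1-\delta$, there is a norm $E$ on pairs of vectors, with $E(v,v)=\|v\|_H$, such that the following holds. For every initialization and every $i\ge1$, with $E_i=E(e^i,e^{i-1})$,*

$$
E_{i+1}=\rho\,E_i, \tag{7}
$$

$$
\|e^{i+1}\|_H\le K\rho^{i}E_1,\qquad K=\sqrt{2\epsilon/(\epsilon-\gamma)}, \tag{8}
$$

$$
\|e^{i+1}\|_H\le\rho\,\|e^i\|_H+(1+\rho)\rho^{i}E_1 . \tag{9}
$$

*Proof.* **The M-IHS.** Given $v$, write $[A^T\ \ \sqrt\lambda I_d]^Tv=Uy$. Then $Av=U_1y$ and $\|y\|_2=\|v\|_H$, so

$$
|v^T(H_S-H)v|=|y^T(U_1^TS^TSU_1-U_1^TU_1)y|\le\gamma\|v\|_H^2 .
$$

Therefore

$$
P:=\frac{(1+\epsilon)H-H_S}{2\epsilon}\succeq\frac{H}{K^2},\qquad Q:=\frac{H_S-(1-\epsilon)H}{2\epsilon}\succeq\frac{H}{K^2}. \tag{10}
$$

By definition, $H=P+Q$ and $H_S=(1-\epsilon)P+(1+\epsilon)Q$. By (2) and (6), $1\pm\epsilon=(1\pm\rho)^2/(1+\rho^2)$ and $\alpha=(1-\rho^2)^2/(1+\rho^2)$. Hence we have the splitting

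$$
H=P+Q,\qquad \frac{H_S}{\alpha}=\frac{P}{(1+\rho)^2}+\frac{Q}{(1-\rho)^2}. \tag{11}
$$

Define

$$
p^i=\frac{e^i+\rho e^{i-1}}{1+\rho},\qquad q^i=\frac{e^i-\rho e^{i-1}}{1-\rho},\qquad E_i^2=\|p^i\|_P^2+\|q^i\|_Q^2 .
$$

By (10), $E_i$ is a norm of the pair $(e^i,e^{i-1})$. Since $P+Q=H$, its value at a pair $(v,v)$ is $\|v\|_H$.

As $\nabla f(x^i)=He^i$, the update (4) reads

$$
\frac{H_S}{\alpha}\left(e^{i+1}-(1+\rho^2)e^i+\rho^2e^{i-1}\right)+He^i=0 .
$$

Substitute (11). The vectors multiplied by $P$ and $Q$ are $(e^{i+1}\pm2\rho e^i+\rho^2e^{i-1})/(1\pm\rho)^2$, respectively, so the update is

$$
\frac{P\,(p^{i+1}+\rho p^i)}{1+\rho}+\frac{Q\,(q^{i+1}-\rho q^i)}{1-\rho}=0 . \tag{12}
$$

Take the inner product of (12) with

$$
e^{i+1}-\rho^2e^{i-1}=(1+\rho)(p^{i+1}-\rho p^i)=(1-\rho)(q^{i+1}+\rho q^i).
$$

Each term becomes a difference of squares:

$$
\left(\|p^{i+1}\|_P^2-\rho^2\|p^i\|_P^2\right)+\left(\|q^{i+1}\|_Q^2-\rho^2\|q^i\|_Q^2\right)=0 .
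$$

This is (7), and it gives $E_{i+1}=\rho^iE_1$.

The error $e^{i+1}=\frac{1+\rho}2p^{i+1}+\frac{1-\rho}2q^{i+1}$ is a convex combination of two vectors whose $H$-norms are at most $KE_{i+1}$ by (10). This proves (8).

For (9), use the norm $(\|u\|_P^2+\|v\|_Q^2)^{1/2}$ on pairs $(u,v)$, in which $(\pm v,v)$ has length $\|v\|_H$, and apply the triangle inequality to

$$
(e^{i+1},e^{i+1})=\rho\,(-e^i,e^i)+\big((1+\rho)p^{i+1},\ (1-\rho)q^{i+1}\big).
$$

The last pair has length at most $(1+\rho)E_{i+1}$, which proves (9).

**The Dual M-IHS.** Here $\nabla g(\nu^i)=He^i$, so the same lines apply with $A^T$ in place of $A$. ∎

The proof uses $\lambda>0$ only to ensure $H\succ0$, so it also covers $\lambda=0$ when $A$ has full rank.

By (7), the iteration matrix that maps $(e^i,e^{i-1})$ to $(e^{i+1},e^i)$ is $\rho$ times an isometry. All its eigenvalues therefore have modulus $\rho$, as found in [1], and $\limsup_i\|e^i\|_H^{1/i}=\rho$ unless $e^0=e^1=0$. For the usual start with zero momentum, the bounds take the following form.

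**Corollary 1.** *Under the assumptions of Theorem 1, let $e^0=e^1$. With probability at least $1-\delta$, for all $N\ge0$,*

$$
\|e^{N+1}\|_H\le\min\{K,\ 1+(1+\rho)N\}\ \rho^N\,\|e^1\|_H . \tag{13}
$$

*In particular, $\lceil\log(K/\eta)/\log(1/\rho)\rceil$ iterations reduce the error by a factor $\eta\in(0,1)$.*

*Proof.* Here $E_1=\|e^1\|_H$, and $N=0$ is trivial since $K>1$. The first bound is (8). For the second, divide (9) by $\rho^i$ and sum over $i=1,\dots,N$. ∎

The second bound in (13) has a constant that does not depend on $A$, $\lambda$, the dimensions or the realization of $S$.

## 4 Examples and Comparisons

### 4.1 Sharpness of the bounds

The examples here are the standard extremal cases of the Heavy Ball method [3, 13], and the proof above does not depend on them. Take $n=d=m=1$, $A=1$, $\lambda=1-\epsilon$ and a deterministic $S$. The ratio $t=H_S/H=(S^2+\lambda)/(1+\lambda)$ can take any value in $[1-\epsilon,1+\epsilon]$, and $\gamma=|t-1|$. Thus (5) holds whenever $t$ lies in the open interval.

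**The factor $1+(1+\rho)N$.** At $t=1-\epsilon$ the update is $e^{i+1}+2\rho e^i+\rho^2e^{i-1}=0$. For $e^0=e^1$ its solution is

$$
e^{N+1}=\big(1+(1+\rho)N\big)(-\rho)^Ne^1 .
$$

For fixed $N$, the iterate depends continuously on $t$. Letting $t\downarrow1-\epsilon$ shows that no smaller factor is valid for all sketches satisfying (5).

**The parameters.** Suppose that some fixed real $\alpha,\beta$ give $e^i=O(r^i)$, with $0<r<1$, for every initialization and every $t\in(1-\epsilon,1+\epsilon)$. Then the roots $u_1,u_2$ of $u^2-(1+\beta-\alpha/t)u+\beta$ have modulus at most $r$. So $|\alpha|/t=|1-u_1|\,|1-u_2|$ lies between $(1-r)^2$ and $(1+r)^2$. Letting $t$ approach both endpoints gives

$$
\left(\frac{1+r}{1-r}\right)^2\ge\frac{1+\epsilon}{1-\epsilon}=\left(\frac{1+\rho}{1-\rho}\right)^2 .
$$

Hence $r\ge\rho$, and no fixed parameters improve on (6).

### 4.2 Comparison with the earlier proofs

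The proof in [1] changes variables by the SVD, diagonalizes the inverse sketched Hessian, permutes the iteration matrix into $2\times2$ blocks, and locates the complex roots of each block. It yields an asymptotic rate. The finite-step analyses in [5, 6] also reduce to one eigenvalue at a time, and then derive and estimate an explicit formula for the $N$-th iterate. In Section 3, all of this is replaced by the substitution (11), one inner product and the triangle inequality.

The closest Lyapunov function is that of [8]. Expanding $E_i^2$ and using (12) gives

$$
\alpha E_i^2=\|e^i\|_{H_S}^2-\langle e^{i+1},H_S\,e^{i-1}\rangle ,
$$

which is their expression in the $H_S$ inner product. In this form neither its sign nor its relation to the error is visible, and its decay is proved in [8] through the eigenvalues. The analysis of quadratics in [10, Theorem 4.1] passes to position and momentum variables, tracks a modified Hamiltonian through the damping steps, and compares the resulting function with the objective. It is stated for a momentum parameter other than the optimal one. In the form $\|p^i\|_P^2+\|q^i\|_Q^2$, both the sign and the comparison with the error come directly from (10), at exactly the parameters (6).

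## 5 Conclusions

The sketching condition of [1] says that two matrices $P$ and $Q$ with sum $H$ are positive definite. With the optimal momentum parameters, the M-IHS update multiplies a sum of two squares weighted by $P$ and $Q$ by exactly $\rho^2$. This identity proves the convergence rate of both the M-IHS and the Dual M-IHS, supplies a valid form of the one-step inequality, and gives the best possible uniform error bound after any number of iterations.

## References

[1] I. K. Ozaslan, M. Pilanci and O. Arikan. M-IHS: An accelerated randomized preconditioning method avoiding costly matrix decompositions. arXiv:1912.03514, 2019.

[2] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.*, 17(1):1842–1879, 2016.

[3] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

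[4] J. Lacotte and M. Pilanci. Effective dimension adaptive sketching methods for faster regularized least-squares optimization. *NeurIPS*, 2020. arXiv:2006.05874.

[5] M. Hagedorn and F. Jarre. Iteration complexity of fixed-step methods by Nesterov and Polyak for convex quadratic functions. arXiv:2211.10234, 2022.

[6] F. Pedregosa. Momentum: when Chebyshev meets Chebyshev. Online notes, 2020.

[7] E. N. Epperly. Fast and forward stable randomized algorithms for linear least-squares problems. arXiv:2311.04362, 2023.

[8] D. Merkulov and I. Oseledets. Another approach to build Lyapunov functions for the first order methods in the quadratic case. arXiv:2310.15880, 2023.

[9] A. Orvieto. An accelerated Lyapunov function for Polyak's Heavy-ball on convex quadratics. arXiv:2301.05799, 2023.

[10] A. Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.

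[11] A. A. Samarskii. *The Theory of Difference Schemes*. Marcel Dekker, 2001.

[12] A. A. Samarskii and A. V. Gulin. *Stability of Difference Schemes* (in Russian). Nauka, 1973.

[13] M. Danilova, A. Kulakova and B. Polyak. Non-monotone behavior of the Heavy Ball method. arXiv:1811.00658, 2018.

## Appendix A. Discussion on the One-Step Inequality in [1]

Heavy Ball errors are known not to decrease monotonically in general [13]. We verify here that (3) fails under the exact hypotheses of [1]. Take $S=I_n$, so that $\gamma=0$ and (5) holds for every $\epsilon\in(0,1)$ and $\delta>0$. Then $H_S=H$, and since $1+\beta-\alpha=2\epsilon\rho$, the update is

$$
e^{i+1}=2\epsilon\rho\,e^i-\rho^2e^{i-1}.
$$

1. **Zero initial momentum.** Let $\epsilon=4/5$, so that $\rho=1/2$, and let $e^0=e^1\ne0$. Then $e^2=\frac{11}{20}e^1$. This contradicts (3) for every $A$ and in every norm.

2. **Arbitrary initialization.** Let $\epsilon=1/2$ and $d=1$, and put $z_i=e^i/\rho^i$. Then $z_{i+1}=z_i-z_{i-1}$, so $z_{i+3}=-z_i$. If (3) held for all large $i$, the periodic sequence $|z_i|$ would be eventually non-increasing, and hence equal to a constant $c$. But $z_i=z_{i+1}+z_{i-1}\in\{0,\pm2c\}$ then forces $c=0$. Thus (3) fails infinitely often for every initialization other than $x^0=x^1=x^*$.

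The display (3) can therefore be retained only as a statement of the convergence rate. Theorem 1 proves that statement, and (7) and (9) are valid one-step forms of it.
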